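# Exact and Uniform Topology Identification of Synchronizing Signed Networks from Local States and a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an adaptive protocol that identifies the weights of a directed signed network while synchronizing it. The agents are scalar, are all actuated, and share a clock. Each measures only its own state, without noise, and no bound on the weights is known. For known agent dynamics and no disturbance, the tracking and estimation errors are uniformly globally asymptotically stable, and both identification and synchronization occur at an assigned exponential rate. Previous implementable adaptive protocols for this problem are only stated to be semiglobally practically stable. Exponential convergence persists when only a growth rate of the agent dynamics is known. These results use an exponentially growing adaptation gain. We prove that no protocol that is Lipschitz uniformly in time can both synchronize exactly with bounded states and identify uniformly. We also show that the asymptotic sensitivity of our estimates to additive disturbances is optimal.

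## I. INTRODUCTION

Trust and distrust in social groups, or activation and inhibition in biological circuits, are naturally described by signed graphs [1], [2]. Their weights are seldom available to the designer of a controller, and negative weights may make the network unstable. One would therefore like to learn the graph while steering the agents to agreement. The two goals compete, because diffusive couplings have no effect on a synchronized network.

Adaptive methods make the network follow an excited auxiliary trajectory [3]. Restrepo, Wang and Dimarogonas [4] used $\delta$-persistency of excitation [5] to let this excitation fade with the errors. Sekercioglu, Wang, Fontan and Dimarogonas [6] treated undirected signed graphs with weights in $[-1,1]$. Razaq, Sekercioglu, Fontan, Dimarogonas and Altafini [7] then covered directed graphs and arbitrary weights, using a common adaptive gain. The global results of [6], [7] rely on an excitation that depends on the unknown weight errors. For implementable excitations, [6, Proposition 3] and [7, Theorem 2] state uniform *semiglobal practical* asymptotic stability, under an excitation hypothesis on the regressor. Both designs assume known agent dynamics, and each agent needs signals from all the others.

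Exact recovery is possible by other means. One may remove the excitation after a finite identification phase [8], or apply least squares to measurements of the whole state [9], [10]. Vanishing excitation for recursive least squares is studied in [11], for stable discrete-time plants. These works do not give convergence of the weight errors that is uniform in the initial time while the network synchronizes. Uniformity matters because it bounds the time needed to learn a change of topology, however late that change occurs.

We obtain global, exact and uniform convergence with an explicit protocol. The agents share a clock and a probing schedule, but exchange no data. Unless stated otherwise, the following results concern the undisturbed network.

- For known agent dynamics and any signed digraph, the errors are uniformly globally asymptotically stable, and the network synchronizes at an assigned exponential rate (Proposition 2, our main result).
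- If only a growth rate of the agent dynamics is known, every solution still converges at that rate (Proposition 3).
- Both results use an unbounded adaptation gain. Proposition 4 shows that uniformly Lipschitz protocols with bounded states cannot combine exact synchronization with uniform identification. With a constant adaptation gain, we still identify the graph exactly and globally, together with either exact synchronization or uniform global practical stability (Propositions 1 and 2).
- Under additive disturbances, our asymptotic bound on the weight errors is optimal for the given level of disagreement, including its constant (Propositions 1 and 4).

Several ingredients are borrowed. A decaying probe paired with a growing demodulation gain comes from unbiased extremum seeking [12]. Shared reference signals replace communication in [13]. Monotone feedback gains go back to [14], and state-dependent offsets in an estimator are used in [15]. Reading connections from responses to imposed drives follows [16], [17]. The new step is a particular gain law, with a one-parameter family of dissipation inequalities, which prevents the growing adaptation gain from causing peaks in the estimates.

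*Notation:* For a vector or a matrix, $|\cdot|$ is the sum of the absolute values of the entries, and $|\cdot|_\infty$ is their maximum. We write $s_+:=\max\{s,0\}$ and $\operatorname{dis}(x):=\max_{i,j}|x_i-x_j|$. A signed digraph on $N\ge2$ nodes is given by a real matrix $A=[a_{ij}]$ with zero diagonal. Its repelling Laplacian $L$ is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. Differential inequalities concern locally absolutely continuous functions and hold almost everywhere. In particular, a scalar equation $\dot s=-as+w$ gives $\frac{d}{dt}|s|\le-a|s|+|w|$.

## II. PRELIMINARIES ON STABILITY AND PERIODIC PROBING

We first fix the stability notions and the probing signals.

**Definition 1.** An error variable $\xi$ of a time-varying system is *uniformly globally asymptotically stable* (UGAS) if there is $\beta\in\mathcal{KL}$ such that every solution satisfies
$$|\xi(t)|\le\beta(|\xi(t_0)|,t-t_0),\qquad t\ge t_0\ge0 .$$
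It is *uniformly globally practically asymptotically stable* if, for every $\epsilon>0$, some tuning gives this bound with $\epsilon$ added to its right-hand side.

The semiglobal practical notion [18] used in [6], [7] also restricts $\xi(t_0)$ to a ball, on which the tuning may depend.

**Definition 2.** Let $\lambda,T>0$. A *probing family* consists of $T$-periodic $C^1$ functions $p_j,q_j$, $j=1,\dots,N$, such that $0\le p_j\le1$, $q_j\ge0$, each $q_j$ has mean $3\lambda$, and
$$q_jp_j=q_j,\qquad q_jp_l=0\quad(l\ne j).\tag{1}$$

Such a family exists for every $\lambda$ and $T$; see Section V. Our first lemma converts intermittent damping into damping at every instant.

**Lemma 1.** Let $q\ge0$ be continuous and $T$-periodic with mean $\bar q$. Let $\alpha:[0,\infty)\to(0,1]$ be $C^1$ and nonincreasing. Then
$$\omega(t):=\exp\Big(\bar qT+\int_0^t\alpha(s)(q(s)-\bar q)\,ds\Big)$$
satisfies $\dot\omega=\alpha(q-\bar q)\omega$ and $1\le\omega\le e^{2\bar qT}$.

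*Proof.* The function $Q(t):=\int_0^t(q-\bar q)$ is periodic, and $|Q|\le\bar qT$. Integration by parts gives
$$\Big|\int_0^t\alpha\dot Q\Big|=\Big|\alpha(t)Q(t)-\int_0^t\dot\alpha Q\Big|\le\alpha(0)\bar qT\le\bar qT.\qquad\blacksquare$$

**Lemma 2.** Suppose $\dot U\le-a(t)(U-M)+m(t)$ on $[t_0,\infty)$, where $M$ is constant, $a\ge0$ is continuous with divergent integral, and $m\ge0$ is integrable. Then $\limsup_{t\to\infty}U(t)\le M$.

*Proof.* For $t\ge s$, we have $U(t)-M\le e^{-\int_s^ta}(U(s)-M)+\int_s^\infty m$. Let $t\to\infty$ and then $s\to\infty$. $\blacksquare$

## III. MODEL AND PROBLEM FORMULATION

The agents obey
$$\dot x_i=f_i(x_i)-\sum_{j=1}^Na_{ij}(x_i-x_j)+u_i+d_i(t),\tag{2}$$
where $x_i\in\mathbb R$, $f_i$ is smooth, and $d$ is an unknown continuous disturbance. The matrix $A$ is constant and unknown. We impose no condition on its signs, size, symmetry or connectivity. Agent $i$ knows $N$, its label, the time $t$ and the design functions. It measures only $x_i$.

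**Assumption 1.** Agent $i$ knows smooth functions $\bar f_i$ and $\rho_i\ge1$ such that $g_i:=f_i-\bar f_i$ satisfies:

(a) $g_i/\rho_i$ is bounded on $\mathbb R$, by an unknown constant;

(b) $g_i(0)=0$.

We speak of *known dynamics* when $\bar f_i=f_i$ and $\rho_i\equiv1$. With $d=0$, this contains the models of [6], [7]. Assumption 1 also covers every polynomial $f_i$ of unknown degree, with $\bar f_i\equiv f_i(0)$ and $\rho_i=\cosh$. Condition (b) will be removed in Proposition 3.

There are constants $\ell_g,c_g>0$ such that, for all $i$, all $s\in\mathbb R$ and all $|s'|\le1$,
$$|g_i(s)-g_i(s')|\le\ell_g\rho_i(s)|s-s'|,\qquad|g_i(s')-g_i'(0)s'|\le c_g|s'|^2.\tag{3}$$
The first bound follows from smoothness if $|s|\le2$. Otherwise it follows from (a) and $|s-s'|\ge1$. The second follows from (b) and Taylor's formula.

Define
$$\Theta=[\theta_{ij}]:=-L+\operatorname{diag}(g_1'(0),\dots,g_N'(0)).$$
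Since $\theta_{ij}=a_{ij}$ for $i\ne j$, it suffices for agent $i$ to estimate row $i$ of $\Theta$. We denote the estimate by $\hat\Theta=[\hat\theta_{ij}]$ and its off-diagonal part by $\hat A=[\hat a_{ij}]$. The objective is $\hat A\to A$ and $\operatorname{dis}(x)\to0$, globally and uniformly in the initial time.

## IV. MAIN RESULTS

We first define the protocol and prove exact identification (Proposition 1). We then establish uniformity and exponential rates (Proposition 2), and drop Assumption 1(b) (Proposition 3). Last, we give two limitations that apply to general protocols (Proposition 4).

Fix a rate $\lambda>0$, a probing family, an amplitude $\sigma(t)>0$ and an adaptation gain $\gamma(t)\ge1$.

**Assumption 2.** The functions $\sigma,\gamma$ are smooth on $[0,\infty)$. Their product $\alpha:=\gamma\sigma$ is nonincreasing, and
$$\alpha\le1,\qquad\int_0^\infty\alpha=\infty,\qquad0\le\dot\gamma\le\lambda\alpha\gamma .$$

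In particular, $\sigma$ is nonincreasing and at most $1$. For any $\delta\in(0,1]$, the following tunings satisfy Assumption 2:

- **(T1)** $\sigma=\delta e^{-\lambda t}$ and $\gamma=1/\sigma$;
- **(T2)** $\sigma=\delta$ and $\gamma=1/\delta$;
- **(T3)** $\sigma=\delta/(1+t)$ and $\gamma=1/\delta$.

Let $\hat x_j(t):=\sigma(t)p_j(t)$ and $\tilde x:=x-\hat x$. Every agent can compute the whole vector $\hat x$ from the clock. Agent $i$ has states $k_i,\zeta_{i1},\dots,\zeta_{iN}$ and applies
$$u_i=-\bar f_i(x_i)+\dot{\hat x}_i-k_i\rho_i(x_i)\tilde x_i-\sum_{j=1}^N\hat\theta_{ij}\hat x_j,\tag{4}$$
$$\hat\theta_{ij}=\zeta_{ij}+\gamma q_j\tilde x_i,\qquad\dot\zeta_{ij}=\Big(\gamma q_jk_i\rho_i(x_i)-\frac{d(\gamma q_j)}{dt}\Big)\tilde x_i,\tag{5}$$
$$\dot k_i=\gamma^2\rho_i(x_i)|\tilde x_i| .\tag{6}$$
Throughout, $t_0\ge0$, $x(t_0)$, $\zeta(t_0)$ and $k_i(t_0)\ge0$ are arbitrary. The closed loop is continuous in time and locally Lipschitz in the state, so maximal solutions exist and are unique.

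Set $\tilde\Theta:=\Theta-\hat\Theta$ and $\xi:=(\tilde x,\tilde\Theta)$, and let
$$\eta_i:=g_i(x_i)-g_i(\hat x_i)-(L\tilde x)_i,\qquad r_i:=g_i(\hat x_i)-g_i'(0)\hat x_i .$$
Substituting (4) into (2) gives
$$\dot{\tilde x}_i=-k_i\rho_i(x_i)\tilde x_i+(\tilde\Theta\hat x)_i+\eta_i+r_i+d_i.\tag{7}$$
Differentiating (5) gives $\dot{\hat\theta}_{ij}=\gamma q_j(\dot{\tilde x}_i+k_i\rho_i(x_i)\tilde x_i)$, although no derivative is measured. Hence, by (1) and (7),
$$\dot{\tilde\theta}_{ij}=-\alpha q_j\tilde\theta_{ij}-\gamma q_j(\eta_i+r_i+d_i).\tag{8}$$

For the analysis, put
$$y_i:=\gamma\rho_i(x_i)|\tilde x_i|,\qquad y:=\sum_iy_i,\qquad v:=\gamma(|r|+|d|),\qquad\ell:=\ell_g+|L| .$$
Then (3) and (6) yield
$$\dot k_i=\gamma y_i,\qquad\gamma|\eta|\le\ell y,\qquad v\le N\alpha\big(c_g\sigma+|d|_\infty/\sigma\big).\tag{9}$$
Let $\omega_j$ be the weight given by Lemma 1 for $q_j$ and $\alpha$. Define
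$$X:=\gamma|\tilde x|,\qquad Z:=\sum_{i,j}\omega_j|\tilde\theta_{ij}|,\qquad W:=X+Z/\lambda,$$
and the constants
$$b:=e^{6\lambda T}\max_t\sum_jq_j(t),\qquad c:=1+b/\lambda,\qquad K:=3\lambda+c\ell .$$
Note that $X\le y$ and $|\tilde\Theta|\le Z\le e^{6\lambda T}|\tilde\Theta|$. The protocol does not use $\ell$ or $K$.

**Lemma 3.** Under Assumptions 1 and 2, every solution exists on $[t_0,\infty)$ and satisfies
$$\dot Z\le-3\lambda\alpha Z+b(\ell y+v),\tag{10}$$
$$\dot X\le\sum_i(K-k_i)y_i+\alpha Z+v,\tag{11}$$
$$\dot W\le-2\lambda\alpha W+\sum_i(K-k_i)y_i+cv.\tag{12}$$
For every constant $R\ge0$, the function $m_R:=\sum_i(K+R-k_i)_+\,y_i$ satisfies
$$\sum_i(K-k_i)y_i\le-Ry+m_R,\qquad\int_{t_0}^\infty\gamma m_R\,dt\le N(K^2+R^2).\tag{13}$$
Finally, with $V:=\gamma W+\frac12\sum_i(k_i-K)^2$,
$$V(t)\le V(t_0)+c\int_{t_0}^t\gamma v\,ds.\tag{14}$$

*Proof.* We work first on the maximal interval of existence. By (8) and Lemma 1,
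$$\frac{d}{dt}\big(\omega_j|\tilde\theta_{ij}|\big)\le-3\lambda\alpha\,\omega_j|\tilde\theta_{ij}|+\omega_jq_j\gamma|\eta_i+r_i+d_i| .$$
Summing over $i,j$ and using (9) proves (10).

Since $\dot\gamma\le\lambda\gamma$ and $\gamma|\tilde\Theta\hat x|\le\alpha Z$, equation (7) gives
$$\dot X\le\lambda X-\sum_ik_iy_i+\alpha Z+\ell y+v .$$
This implies (11). Adding (10) divided by $\lambda$, we get
$$\dot W\le-2\alpha Z+\lambda X-\sum_ik_iy_i+c(\ell y+v).$$
Now $-2\alpha Z\le-2\lambda\alpha W+2\lambda X$ and $X\le y$, which proves (12).

The first part of (13) is immediate. For the second, $\gamma y_i=\dot k_i$ and $k_i(t_0)\ge0$ give
$$\int\gamma(K+R-k_i)_+\,y_i\,dt\le\int_0^\infty(K+R-s)_+\,ds=\tfrac12(K+R)^2\le K^2+R^2 .$$

By (12) and (9), $\dot V\le(\dot\gamma-2\lambda\alpha\gamma)W+c\gamma v\le c\gamma v$, which proves (14). By (9), the right-hand side of (14) is bounded on bounded time intervals. So are $\tilde x$, $\tilde\Theta$ and $k$, and hence $x$ and $\zeta$. Thus there is no finite escape time. $\blacksquare$

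Inequality (13) holds for all $R$ along one and the same solution. We can therefore argue as if the feedback gain were arbitrarily large, at the cost of an integrable term.

**Proposition 1.** Let Assumptions 1 and 2 hold, and suppose that $h_i:=\limsup_{t\to\infty}|d_i(t)|/\sigma(t)$ is finite for every $i$. Then every solution satisfies $\gamma\tilde x\to0$ and
$$\limsup_{t\to\infty}|\hat a_{ij}(t)-a_{ij}|\le h_i,\qquad j\ne i.\tag{15}$$
In particular, $\hat A\to A$ if $d=0$. With $d=0$ and tuning (T3), we also have $x\to0$, and all closed-loop signals are bounded.

*Proof.* By (9), $v\le D\alpha$ for some constant $D$. From (12) and (13),
$$\dot W\le-2\lambda\alpha W-Ry+m_R+cD\alpha,\tag{16}$$
and $m_R$ is integrable because $\gamma\ge1$. Lemma 2 shows that $W$ is bounded.

Consequently $\alpha Z+v\le D'$ for a constant $D'$ independent of $R$. By (11) and (13), $\dot X\le-RX+m_R+D'$. Lemma 2 gives $\limsup X\le D'/R$ for every $R>0$, so $X\to0$.

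Now fix $j\ne i$ and $h>h_i$. Wherever $q_j\ne0$, we have $\hat x_i=0$ and hence $r_i=0$. For large $t$ we also have $|d_i|\le h\sigma$, so (8) yields
$$\frac{d}{dt}|\tilde\theta_{ij}|\le-\alpha q_j\big(|\tilde\theta_{ij}|-h\big)+q_j\ell y .$$
Thus $S:=\omega_j(|\tilde\theta_{ij}|-h)_+$ satisfies $\dot S\le-3\lambda\alpha S+b\ell y$. By (16), the function $U:=S+b\ell W/R$ then satisfies
$$\dot U\le-2\lambda\alpha U+\frac{b\ell}{R}\,(m_R+cD\alpha).$$
Lemma 2 gives $\limsup S\le b\ell cD/(2\lambda R)$. Letting $R\to\infty$ and then $h\downarrow h_i$ proves (15).

For (T3) and $d=0$, both $\hat x$ and $\tilde x$ tend to zero. Moreover, $\gamma v\le Nc_g(1+t)^{-2}$ is integrable, so $V$ is bounded by (14). This bounds $x$, $\hat\Theta$ and $k$, and hence $\zeta$ and $u$. $\blacksquare$

Proposition 1 says nothing about transients. By (8), the tracking error enters the estimator multiplied by $\gamma$. Under (T1), a unit tracking error at a late time $t_0$ might therefore cause a weight error of order $\gamma(t_0)$. Our main result shows that the factor $\gamma^2$ in (6) prevents this.

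**Proposition 2.** Let Assumptions 1 and 2 hold with $\gamma=1/\sigma$, and write $\xi_0:=\xi(t_0)$. There is a constant $C$, depending only on $N,\lambda,T,b,\ell,c_g$, such that the following statements hold for every solution and all $t\ge t_0\ge0$.

(i) With $h(t):=\sup_{t_0\le s\le t}|d(s)|_\infty/\sigma(s)$,
$$|\xi(t)|\le C\Big[\big(|\xi_0|+|\xi_0|^{1/2}\big)e^{-\lambda(t-t_0)}+\sigma(t)+h(t)\Big].\tag{17}$$

(ii) With tuning (T1) and $d=0$,
$$|x(t)|+|\hat A(t)-A|\le C\big(|\xi_0|+|\xi_0|^{1/2}+\sigma(t_0)\big)e^{-\lambda(t-t_0)}.\tag{18}$$
Along each solution, $k_i(t)=O(\sqrt t)$ and $u_i+\bar f_i(x_i)\to0$.

(iii) With tuning (T1), $d=0$ and known dynamics, each $k_i$ has a finite limit and $\xi$ is UGAS. More precisely, for every $\mu\in(0,\lambda)$,
$$|\xi(t)|\le C\big(|\xi_0|+|\xi_0|^{\nu}\big)e^{-\mu(t-t_0)},\qquad\nu:=\frac{\lambda-\mu}{2(\lambda+K)}.\tag{19}$$

*Proof.* The value of $C$ may change from line to line. Fix $t$ and put $\tau:=t-t_0$. Here $\alpha\equiv1$, and Assumption 2 gives $\sigma(s)\le e^{\lambda(t-s)}\sigma(t)$ for $s\le t$.

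(i) Writing $m_R=\sigma\cdot\gamma m_R$, we obtain from (13) and (9)
$$\int_{t_0}^te^{-2\lambda(t-s)}m_R\,ds\le N(K^2+R^2)\sigma(t),\qquad\int_{t_0}^te^{-2\lambda(t-s)}v\,ds\le\frac N\lambda\big(c_g\sigma(t)+h(t)\big).\tag{20}$$
Define
$$Y:=\int_{t_0}^te^{-2\lambda(t-s)}y(s)\,ds,\qquad B:=e^{-2\lambda\tau}W(t_0)+NK^2\sigma(t)+\frac{cN}{\lambda}\big(c_g\sigma(t)+h(t)\big).$$
Integrating (12), with the help of (13) and (20), gives
$$W(t)+RY\le B+N\sigma(t)R^2\qquad\text{for every }R\ge0.$$
None of $W(t)$, $Y$ and $B$ depends on $R$. Choosing first $R=0$ and then $R=\sqrt{B/(N\sigma(t))}$, we find
$$W(t)\le B,\qquad Y\le2\sqrt{N\sigma(t)B}.\tag{21}$$

By the definition of $W$,
$$\sigma(t_0)W(t_0)\le C|\xi_0|.\tag{22}$$
Since $\sigma(t)\le\sigma(t_0)$, it follows that
$$\sigma(t)B\le C\big(e^{-2\lambda\tau}|\xi_0|+\sigma(t)^2+\sigma(t)h(t)\big).\tag{23}$$
The factor $\gamma(t_0)$ has now cancelled. As $|\tilde x(t)|\le\sigma(t)W(t)\le\sigma(t)B$ and $\sigma\le1$, this proves the bound (17) for $\tilde x$.

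For $\tilde\Theta$, we integrate (10) with the smaller rate $2\lambda$ and use (20):
$$|\tilde\Theta(t)|\le Z(t)\le e^{-2\lambda\tau}Z(t_0)+b\ell Y+C\big(\sigma(t)+h(t)\big).$$
Here $Z(t_0)\le C|\xi_0|$. By (21), (23) and $\sqrt{\sigma h}\le\sigma+h$,
$$Y\le C\big(e^{-\lambda\tau}|\xi_0|^{1/2}+\sigma(t)+h(t)\big).$$
This completes the proof of (17).

(ii) Use (17), $|x|\le|\tilde x|+N\sigma$ and $\sigma(t)=\sigma(t_0)e^{-\lambda\tau}$ to get (18). By (9), $\gamma v\le Nc_g$, so (14) gives $k_i=O(\sqrt t)$. The signals $\tilde x$, $\hat x$ and $\dot{\hat x}$ decay exponentially, while $\hat\Theta$ and $\rho_i(x_i)$ are bounded. Hence (4) gives $u_i+\bar f_i(x_i)\to0$.

(iii) Now $v=0$. By (14), the nondecreasing gains $k_i$ are bounded, so they converge.

If $\sigma(t_0)\le|\xi_0|^{1/2}$, then (19) follows from (17), because $|\xi_0|^{1/2}\le|\xi_0|+|\xi_0|^\nu$.

Otherwise $|\xi_0|^{1/2}<\sigma(t_0)\le1$, and (17) gives $|\xi(t)|\le Ce^{-\lambda\tau}$. Since $\rho_i\equiv1$, we have $y=X\le W$, so (12) gives $\dot W\le KW$. With $|\xi|\le CW$ and (22), we obtain
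$$|\xi(t)|\le Ce^{K\tau}|\xi_0|/\sigma(t_0)\le Ce^{K\tau}|\xi_0|^{1/2}.$$
Take the geometric mean of this bound and the preceding one, with weights $2\nu$ and $1-2\nu$. The result is
$$|\xi(t)|\le C|\xi_0|^\nu e^{(2\nu(K+\lambda)-\lambda)\tau}=C|\xi_0|^\nu e^{-\mu\tau}.\qquad\blacksquare$$

We record three consequences for $d=0$.

1. The constant $C$ is independent of $\delta$. By (17), the constant tuning (T2) therefore gives uniform *global* practical asymptotic stability. By Proposition 1, it also identifies the weights exactly.
2. Under (T1), $|\hat A-A|=O(\sigma)$. After a finite time, the entries with $|\hat a_{ij}|>\sqrt\sigma$ are thus exactly the edges of the graph, with the correct signs. No lower bound on the nonzero weights is needed.
3. For known dynamics, the agents can synchronize to any $C^1$ trajectory $x^*(t)$ known to all of them. Since $L\mathbf 1=0$, it suffices to cancel $f_i$, add $\dot x^*$ to the inputs, and apply the protocol to $x-x^*\mathbf 1$.

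So far, agent $i$ has needed the value $f_i(0)$. To dispense with it, choose a probing family for which all $p_j$ vanish on a common interval. Let $q_0\ge0$ be $C^1$ and $T$-periodic, with mean $4\lambda$ and $q_0p_j=0$ for all $j$. Subtract from (4) the term
$$\hat o_i:=\zeta_{i0}+q_0\tilde x_i,\qquad\dot\zeta_{i0}=\big(q_0k_i\rho_i(x_i)-\dot q_0\big)\tilde x_i.\tag{24}$$

**Proposition 3.** Let Assumption 1(a) hold and let $d=0$. With tuning (T1) and the modification (24), every solution exists on $[t_0,\infty)$ and satisfies $|x(t)|+|\hat A(t)-A|=O(e^{-\lambda t})$. The implied constant may depend on $t_0$ and on the initial state.

*Proof.* The function $g_i-g_i(0)$ satisfies both parts of Assumption 1. Equations (7) and (8) hold with this function in place of $g_i$, and with $g_i(0)-\hat o_i$ in the role of $d_i$. We use the symbol $d_i$ for this signal. Then (9)–(13) hold on the maximal interval of existence.

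Wherever $q_0\ne0$, we have $\hat x=0$ and $r=0$. So (24) and (7) give $\dot d_i=-q_0(d_i+\eta_i)$. Let $\omega_0$ be the weight of Lemma 1 for $q_0$ and $\alpha\equiv1$, and put $P:=\gamma\omega_0|d|$. With $b_0:=e^{8\lambda T}\max q_0$,
$$\dot P\le-3\lambda P+b_0\ell y,\qquad v\le Nc_g\sigma+P.$$
Set $W_1:=W+cP/\lambda$ and $K_1:=K+cb_0\ell/\lambda$. By (12),
$$\dot W_1\le-2\lambda W_1+\sum_i(K_1-k_i)y_i+cNc_g\sigma .$$
The proof of (13) applies with $K_1$ in place of $K$. Integrating as in (20), with $R=0$, gives
$$W_1(t)\le e^{-2\lambda(t-t_0)}W_1(t_0)+N\big(K_1^2+cc_g/\lambda\big)\sigma(t).$$
Thus $x$, $\hat\Theta$ and $\hat o$ are bounded. By (5), (6) and (24), $k$ and $\zeta$ are bounded on bounded intervals, so the solution is complete. The same estimate gives the rate. $\blacksquare$

It remains to ask whether the growing gain in (T1) can be avoided, and whether (15) can be improved. Consider any protocol
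$$\dot z=G_1(t,x,z),\qquad u=G_2(t,x,z),\qquad\hat A=G_3(t,x,z),\tag{25}$$
with finite-dimensional state $z$. The maps $G_l$ are continuous, locally Lipschitz in $(x,z)$, and independent of $A$. They may use all the states and all the $f_i$. We call the protocol *uniformly Lipschitz* if, on each bounded set of $(x,z)$, the Lipschitz constants can be chosen independently of $t$. Tunings (T2) and (T3) have this property.

**Proposition 4.** Let $(x,z)$ be a forward complete solution of (2), (25), for some $A$ and $d=0$.

(i) Suppose that the protocol is uniformly Lipschitz, $(x,z)$ is bounded, $\operatorname{dis}(x)\to0$ and $\hat A\to A$. Fix any weights $A'$ and any $\tau>0$. Let $\hat A'$ be the estimate produced for the network $A'$, starting from $(x(t_0),z(t_0))$ at time $t_0$. Then
$$\lim_{t_0\to\infty}\ \sup_{t_0\le t\le t_0+\tau}|\hat A'(t)-A|=0 .$$
In particular, for $A'\ne A$, the time needed to halve the estimation error is unbounded in $t_0$, even though the initial states lie in a bounded set.

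(ii) Suppose instead that $\limsup\operatorname{dis}(x)/\sigma\le1$, and let $h>0$. Then there are weights $A'$, symmetric if $A$ is, and a continuous disturbance with $\limsup|d|_\infty/\sigma\le h$, such that the solution from the same initial state satisfies $\limsup|\hat a_{12}-a'_{12}|\ge h$.

*Proof.* (i) Take a ball containing the closed unit neighborhood of the trajectory $\chi:=(x,z)$. Let $\Lambda$ be a time-independent Lipschitz constant, on this ball, for $G_3$ and for the closed-loop vector field of $A'$.

The trajectory $\chi$ solves the closed loop of $A'$ with the additive perturbation $(L'-L)x$, whose norm is at most $|A'-A|\operatorname{dis}(x)$. Let $\chi'$ be the unperturbed solution with $\chi'(t_0)=\chi(t_0)$. While $t\le t_0+\tau$ and $|\chi'-\chi|\le1$, Gronwall's inequality gives
$$|\chi'(t)-\chi(t)|\le\tau e^{\Lambda\tau}|A'-A|\sup_{s\ge t_0}\operatorname{dis}(x(s)).$$
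The right-hand side tends to zero as $t_0\to\infty$. For large $t_0$, therefore, $\chi'$ exists and satisfies this bound on all of $[t_0,t_0+\tau]$. The claim follows from $|\hat A'-\hat A|\le\Lambda|\chi'-\chi|$ and $\hat A\to A$.

(ii) Obtain $A^\pm$ from $A$ by adding $\pm h$ to $a_{12}$ and $a_{21}$. Along the given solution, define $d_1^\pm=-d_2^\pm:=\pm h(x_1-x_2)$, and set the other components to zero. These disturbances satisfy the required bound and cancel the changes of weight in (2). By uniqueness, $(A^+,d^+)$ and $(A^-,d^-)$ produce the same solution $(x,z)$, and hence the same estimate. Since $|\hat a_{12}-a_{12}^+|+|\hat a_{12}-a_{12}^-|\ge2h$ at all times, one of the two errors has upper limit at least $h$. $\blacksquare$

When $\gamma=1/\sigma$, Proposition 1 and $0\le\hat x_i\le\sigma$ give $\limsup\operatorname{dis}(x)/\sigma\le1$. By part (ii), no protocol (25) with this level of disagreement can lower the constant $1$ in (15).

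Part (i) explains why there are three tunings. For $d=0$, each identifies the weights exactly from every initial condition, and each gives up one further property.

| Tuning | Synchronization | Uniform in $t_0$ | Uniformly Lipschitz |
|---|---|---|---|
| (T1) | exact, exponential | yes | no |
| (T2) | within $\delta$ | yes, up to $C\delta$ | yes |
| (T3) | exact | no | yes |

## V. ILLUSTRATIVE EXAMPLE

We first give an explicit probing family. For $t\in[0,T]$, put $s:=Nt/T-(j-1)$ and
$$(p_j,q_j):=\begin{cases}(\sin^22\pi s,\ 0),&s\in[0,\frac14]\cup[\frac34,1],\\(1,\ 12\lambda N\cos^22\pi s),&s\in[\frac14,\frac34],\\(0,\ 0),&\text{otherwise}.\end{cases}$$
The periodic extensions are $C^1$ and satisfy Definition 2. For Proposition 3, use the same formulas with $N+1$ slots, discard $p_{N+1}$, and take $q_0=\frac43q_{N+1}$.

Next, consider an undisturbed undirected network with known dynamics and zero errors. At some time $t_1$, the edge $a_{12}=a_{21}$ changes from $+1$ to $-1$.

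The excitation simulated in [6] has the form $\tanh(\kappa\tilde x)p_e(t)$ and vanishes at $\tilde x=0$. With that excitation, every state with $x=\hat x=0$ is an equilibrium, whatever the weight estimate. A network resting there never detects the change. Thus the practical stability statement of [6] cannot cover all such initial states for that excitation. None of our proofs uses that statement.

Under (T1), the change produces $\tilde x(t_1)=0$ and $|\tilde\Theta(t_1)|=8$. By (18), the new weights are recovered to any given accuracy within a time bounded independently of $t_1$.

The network also stays close to agreement while it learns. Indeed, $W(t_1)\le8e^{6\lambda T}/\lambda$, so (21) gives $|x(t)|\le C\sigma(t)$ for all $t\ge t_1$. By (14), $k_i\le C(1+|k(t_1)|)\sigma(t_1)^{-1/2}$. The feedback effort therefore satisfies
$$k_i|\tilde x_i|\le C\big(1+|k(t_1)|\big)\sigma(t_1)^{1/2}.$$

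## VI. CONCLUSIONS

For fully actuated, undisturbed signed networks of scalar agents with known dynamics, we replaced semiglobal practical stability by uniform global asymptotic stability, with exact synchronization at an assigned exponential rate. The protocol needs a common clock, but no communication, weight bound or excitation hypothesis. Exponential convergence extends to unknown dynamics of known growth, and the asymptotic disturbance bound is optimal.

Two limitations remain under (T1). Measurement noise, which we did not analyze, is multiplied by the growing gain, so a positive floor on $\sigma$ is advisable in applications. Also, the uniform estimates concern the errors and not the inputs: after a unit state error at a late time $t_0$, our bound on the feedback gains is of order $1/\sigma(t_0)$. Input constraints, clock mismatch and partial actuation are natural next questions.
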